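\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{A Short Proof of Deconfounder Identification\\ for Texts as Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the nonparametric identification theorem of Imai and Nakamura for texts produced by a deep generative model. The theorem states that a deconfounder exists and that adjusting for any deconfounder recovers the distribution of the potential outcome. We compute a single conditional probability and apply one elementary lemma, according to which a relation among separable features that holds in one treatment arm holds in both. The argument needs no calculus of conditional independence, ignorability step, or change of variables, and it identifies conditional as well as marginal distributions. We also observe that the formal definition of separability is much more restrictive than intended. The same proof covers its intended meaning, as well as a plain overlap condition.
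\end{abstract}

\noindent{\bf Key Words:} deconfounder, nonparametric identification, overlap, separability, texts as treatments

\section{Introduction}

Experiments that use texts as treatments randomize whole documents, although the question of interest usually concerns one feature of them. The remaining features then act as confounders. \citet{IN24} address this problem by generating the texts with a language model and adjusting for a \emph{deconfounder}, a function of the model's internal representation that retains what is needed to predict the outcome in each treatment arm. Their main result (their Theorem~1) says that a deconfounder exists and that every deconfounder identifies the distribution of the potential outcome.

In this paper, we give a simpler proof of this theorem. The original proof (their Appendices S4.1 and S4.2) establishes overlap, derives conditional ignorability using a lemma of \citet{Dawid79}, and obtains the adjustment formula for the true confounders through a chain of four integrals. A second chain of integrals then extends the formula to other deconfounders. We instead compute the conditional law of the outcome given the representation. Its form shows at once that a deconfounder exists, and that within a treatment arm every deconfounder reproduces the true response function. A short lemma carries this equality to the other arm, and one expectation finishes the proof. The same lemma gives overlap.

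The passage to the other arm is the only delicate point. The original proof makes it by conditioning on the event that the treatment equals $t$ together with the entire representation. Because the representation determines the treatment, that conditional probability is undefined on the opposite arm. Our proof does not use it.

We explain the idea in an example (Section~\ref{sec:example}) and then state the assumptions and the theorem (Sections~\ref{sec:assumptions} and~\ref{sec:identification}). Taken literally, the original definition of separability admits only constant features. We therefore show that the proof applies unchanged under two conditions that allow real confounding (Section~\ref{sec:weaker}). Appendix~\ref{app:proofs} contains the complete proofs.

\paragraph{Related literature.}
The theorem and its assumptions are due to \citet{IN24}, and our use of edits comes from the examples in their Appendix~S2. \citet{IN25} state a version for means and refer to the earlier paper for the argument, while \citet{NI26} treat sequences of features. These two papers also show that separability implies independent support of the treatment and the confounders (Propositions~3 and~1, respectively). That is the closest precedent for our Lemma~\ref{lem:arm}. The difference is that we consider the confounders and the deconfounder together. Appendix~\ref{app:examples} shows that overlap for each of them separately is not enough.

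Our argument is also related to the prognostic score of \citet{Hansen08}, whose use under weak overlap is discussed by \citet{DAmour21}. For texts, \citet{GV23} obtain identification with one particular summary, the pair of outcome regressions. \citet{NTV26} allow a general summary but assume that it is sufficient for the mean \emph{potential} outcomes. Here sufficiency is assumed only for the \emph{observed} outcome, and the prognostic property has to be derived. Finally, comparing two expressions for one conditional probability, with attention to null sets, is a familiar device from the study of the intersection property of conditional independence \citep[see][]{SMR05}. We use none of these results in our proofs.

\section{An Example with Texts as Treatments}\label{sec:example}

Consider the experiment of \citet{FG16}, in which respondents rate biographies of political candidates. Following \citet{IN24}, let the treatment be a mention of military service. Education and other attributes of the candidate are confounding features.

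There are two ways to predict how a biography would be rated if it mentioned military service. One uses the true confounding features and the true response function. The other uses a deconfounder and the population regression among treated biographies. On treated biographies the two predictions agree, since both equal the conditional law of the observed rating. For an untreated biography, insert the military service. If this edit changes neither the confounding features nor the deconfounder, then it changes neither prediction. The predictions agree after the edit, so they agreed before it. Averaging over all biographies gives the identification formula.

\section{The Proposed Argument}

\subsection{Assumptions and causal quantity of interest}\label{sec:assumptions}

We use the setting of \citet{IN24} and drop the respondent index. A generative model receives a prompt $P$ and draws an internal representation $R\in\cR\subset\mathbb{R}^{d_R}$. The model sees only the prompt, so $R$ is a function of $P$ and a random seed that is independent of the prompt and respondent jointly. The model then outputs a treatment object $X\in\cX$. The respondent has real-valued potential outcomes $Y(x)$ and reports $Y$. All features are Borel functions with values in Euclidean spaces, and statements about conditional probabilities hold almost surely (a.s.).

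The following assumptions keep their original numbers and names. The first two describe the experiment.

\begin{assumption}[Consistency]\label{a:first}
$Y=Y(X)$.
\end{assumption}

\begin{assumption}[Random Assignment of Prompt]\label{a:random}
$Y(x)\indep P$ for every $x\in\cX$.
\end{assumption}

\noindent Since $R$ is a function of the prompt and the seed, we have $Y(x)\indep R$. The next two assumptions introduce the features of the treatment object.

\begin{assumption}[Treatment Feature]
$T=g_T(X)$ for a function $g_T:\cX\to\{0,1\}$.
\end{assumption}

\begin{assumption}[Confounding Features]
$U=g_U(X)$ for an unknown low-dimensional function $g_U$.
\end{assumption}

Separability is meant to express that a feature neither determines the treatment nor responds to it.

\begin{definition}[Separability]\label{def:sep}
A feature $v$ on $\cX$ is \emph{separable} if
\begin{enumerate}
\item[(i)] $T$ is not a.s.\ a function of $v(X)$, and
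\item[(ii)] any functions $v'$ and $\tilde v$ that satisfy $v(x)=\tilde v(g_T(x),v'(x))$ for all $x$ also satisfy $\tilde v(0,v'(x))=\tilde v(1,v'(x))$ for all $x$. Here $\tilde v$ has the same codomain as $v$.
\end{enumerate}
\end{definition}

\noindent From clause (i) we need only that both arms have positive probability.\footnote{\citet{IN24} print clause (i) once with ``for some $x$,'' a form no feature can satisfy, and once, after their Theorem~1, with ``for all.'' We read it up to null sets, as they do in the proof of their Lemma~1.}

\begin{assumption}[Separability of Treatment and Confounding Features]\label{a:sep}
$Y(x)=Y(g_T(x),g_U(x))$ for every $x\in\cX$, and $g_U$ is separable.
\end{assumption}

\begin{assumption}[Deterministic Decoding]\label{a:last}
$X=d(R)$ for a function $d:\cR\to\cX$.
\end{assumption}

Thus $T=f_T(R)$ and $U=f_U(R)$, where $f_T=g_T\circ d$ and $f_U=g_U\circ d$. We call $\{r:f_T(r)=t\}$ \emph{arm $t$}. Separability of a feature on $\cR$ is defined as above, with $R$ and $f_T$ in place of $X$ and $g_T$. The quantity of interest is the distribution of $Y(t,U)$, which determines the average treatment effect (ATE) $\tau=\E[Y(1,U)-Y(0,U)]$.

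We use the standard substitution rule: given $R$, we may treat $U$ as a constant inside a potential outcome that is independent of $R$. If $U$ takes countably many values, as it does for texts and digital images, this follows by splitting according to the value of $U$. Otherwise, Assumption~\ref{a:random} must be read as applying to the whole, jointly measurable response function, and the rule is Fubini's theorem. Only Proposition~\ref{prop:weaker} can require this reading (see Section~\ref{sec:weaker}), so it adds no hypothesis to the main theorem.

\subsection{Nonparametric identification}\label{sec:identification}

A \emph{deconfounder} is a separable feature $f:\cR\to\mathbb{R}^{d_Q}$ such that
\begin{equation}\label{eq:ci}
Y\indep R\mid T,f(R)
\end{equation}
and $0<\P(T=1\mid f(R))<1$. The identification argument uses separability only through the following lemma.

\begin{lemma}[One Arm Suffices]\label{lem:arm}
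Let $W=w(R)$, where $w$ is a finite list of separable features. Fix $t\in\{0,1\}$ and a Borel set $A$. If $W\in A$ a.s.\ on $\{T=t\}$, then $W\in A$ a.s.
\end{lemma}

\noindent See Appendix~\ref{app:lemma} for the proof. We now state the main theorem.

\begin{theorem}[Nonparametric Identification; \citealp{IN24}]\label{thm:main}
Under Assumptions~\ref{a:first}--\ref{a:last}, a deconfounder with $d_Q\le d_R$ exists. For every deconfounder $f$, every $t\in\{0,1\}$, and every Borel set $B$,
\begin{equation}\label{eq:main}
\P(Y(t,U)\in B)=\int_{\cR}\P\bigl(Y\in B\mid T=t,\,f(R)=f(r)\bigr)\,dF(r),
\end{equation}
where $F$ is the law of $R$. In particular, the right-hand side is the same for all deconfounders.
\end{theorem}

\noindent The original formula is the case $B=\{y\}$. In Appendix~\ref{app:theorem}, we prove the stronger identity
\begin{equation}\label{eq:conditional}
\P(Y(t,U)\in B\mid R)=\P(Y\in B\mid T=t,\,f(R)),
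\end{equation}
whose expectation is Equation~\eqref{eq:main}. It says that every deconfounder is a prognostic score for each potential outcome.

The proof also applies with expectations in place of probabilities. If both $Y(t,U)$ are integrable, Equation~\eqref{eq:ci} may therefore be weakened to $\E[Y\mid R]=\E[Y\mid T,f(R)]$ for the purpose of identifying the ATE:
\[
\tau=\E\bigl[\,\E[Y\mid T=1,f(R)]-\E[Y\mid T=0,f(R)]\,\bigr].
\]

\subsection{Weaker forms of separability}\label{sec:weaker}

Clause (ii) of Definition~\ref{def:sep} ranges over all functions $v'$ and $\tilde v$. As the proof of Lemma~\ref{lem:arm} shows, it makes a feature invariant under \emph{every} way of moving a text to the other arm, including replacement by an unrelated text. Any two points in opposite arms then have the same feature value. Hence a feature that is separable in the literal sense is constant, and in particular $U$ takes a single value.

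This is evidently not what was intended. In the examples of \citet[Appendix~S2]{IN24}, separability means invariance under \emph{one} suitable edit, such as exchanging pronouns. Our proof of Theorem~\ref{thm:main} covers that meaning too, because it needs only the conclusion of Lemma~\ref{lem:arm}.

\begin{proposition}[Identification under Weaker Conditions]\label{prop:weaker}
Keep Assumptions~\ref{a:first}--\ref{a:last}, except for the separability of $g_U$. Let $f$ be any feature that satisfies Equation~\eqref{eq:ci}, and put $w=(f_U,f)$. Suppose that either of the following conditions holds.
\begin{enumerate}
\item[(a)] (Invariance under an edit) For each $t$, there is a Borel map $e_t$ from $\cR$ into arm $t$ such that $w\circ e_t=w$ and the law of $e_t(R)$ is absolutely continuous with respect to $F$.
\item[(b)] (Joint overlap) $0<\P(T=1\mid U,f(R))<1$.
\end{enumerate}
Then $f_U$ also satisfies Equation~\eqref{eq:ci}, overlap holds given $U$ and given $f(R)$, and Equations~\eqref{eq:main} and~\eqref{eq:conditional} hold.
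\end{proposition}

\noindent See Appendix~\ref{app:prop} for the proof. When $R$ is discrete, absolute continuity in (a) just means that the edited representations can occur in the experiment. For $f=f_U$, condition (b) is ordinary overlap.

\section{Concluding Remarks}

In this paper, we derived the identification theorem of \citet{IN24} from one formula for the law of the outcome given the representation. Within a treatment arm, that formula already identifies the response function. The role of separability is to extend the equality to the other arm, and an invariant edit or joint overlap does the same job. We have not revisited the estimation theory that builds on the theorem.

The proof also has a practical implication. The overlap that it uses concerns the deconfounder and the unobserved confounding features together. Well-behaved propensity scores given the deconfounder alone do not establish it.

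\begin{thebibliography}{99}

\bibitem[D'Amour et~al.(2021)]{DAmour21}
D'Amour, A., Ding, P., Feller, A., Lei, L., and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. \emph{Journal of Econometrics} 221, 644--654.

\bibitem[Dawid(1979)]{Dawid79}
Dawid, A.~P. (1979). Conditional independence in statistical theory. \emph{Journal of the Royal Statistical Society, Series B} 41, 1--31.

\bibitem[Fong and Grimmer(2016)]{FG16}
Fong, C. and Grimmer, J. (2016). Discovery of treatments from text corpora. In \emph{Proceedings of the 54th Annual Meeting of the Association for Computational Linguistics}.

\bibitem[Gui and Veitch(2023)]{GV23}
Gui, L. and Veitch, V. (2023). Causal estimation for text data with (apparent) overlap violations. In \emph{International Conference on Learning Representations}. arXiv:2210.00079.

\bibitem[Hansen(2008)]{Hansen08}
Hansen, B.~B. (2008). The prognostic analogue of the propensity score. \emph{Biometrika} 95, 481--488.

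\bibitem[Imai and Nakamura(2024)]{IN24}
Imai, K. and Nakamura, K. (2024). Causal inference with generative artificial intelligence: Application to texts as treatments. arXiv:2410.00903. Numbering follows the version of June 2026.

\bibitem[Imai and Nakamura(2025)]{IN25}
Imai, K. and Nakamura, K. (2025). Leveraging generative artificial intelligence for causal inference with unstructured data. arXiv:2507.03897.

\bibitem[Nakamura and Imai(2026)]{NI26}
Nakamura, K. and Imai, K. (2026). GenAI powered dynamic causal inference with unstructured data. arXiv:2605.07834.

\bibitem[Neubrander et~al.(2026)]{NTV26}
Neubrander, M., Tierney, G., and Volfovsky, A. (2026). The confounder trap: Treatment-encoding representations in causal inference with text. arXiv:2607.26309.

\bibitem[San Mart\'in et~al.(2005)]{SMR05}
San Mart\'in, E., Mouchart, M., and Rolin, J.-M. (2005). Ignorable common information, null sets and Basu's first theorem. Technical Report 0519, IAP Statistics Network.

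\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
{\bf\LARGE Supplementary Appendix}
\end{center}

\section{Illustrative Examples}\label{app:examples}

These examples concern Proposition~\ref{prop:weaker} and are not used in the proofs.

\subsection{An example where joint overlap holds}

Let $P=R=X=(T,U,V)$ have any distribution that gives positive probability to all eight points of $\{0,1\}^3$. Let the potential outcomes $Y(t,u)$ be independent of $R$. Both $f(R)=U$ and $f(R)=(U,V)$ satisfy Equation~\eqref{eq:ci}. Both also satisfy conditions (a) and (b), with the edit that overwrites the first coordinate. Either choice identifies the distribution of $Y(t,U)$, even when $T$ and $U$ are strongly correlated.

\subsection{An example where separate overlap is not enough}

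Let $P=R=X=(T,U)$, where $T$ and $U$ are independent binary variables with $\P(T=1)=1/2$ and $\P(U=1)=1/4$. Set $Y(t,u)=tu$ and $Q=f(R)=(T+U)\bmod 2$. Equation~\eqref{eq:ci} holds because $(T,Q)$ determines $R$. Overlap holds given $U$ and given $Q$, since
\[
\P(T=1\mid U)=\tfrac12,\qquad \P(T=1\mid Q=0)=\tfrac14,\qquad \P(T=1\mid Q=1)=\tfrac34.
\]
However, $\P(Y=1\mid T=1,Q)=1-Q$ has mean $1/2$, whereas $\P(Y(1,U)=1)=1/4$. So Equation~\eqref{eq:main} fails. This does not contradict the results above, because $Q$ is not separable and $(U,Q)$ determines $T$. It shows that the passage to the other arm needs more than Equation~\eqref{eq:ci} and the two separate overlap conditions.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:arm}}\label{app:lemma}

By clause (i), $\P(T=t)>0$, so arm $t$ contains a point at which $w\in A$. Let $e:\cR\to\cR$ be the identity on arm $t$ and send the other arm to that point. Then $w(e(R))\in A$ a.s. For each feature $v$ in the list, put
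\[
\tilde v(t,r)=v(e(r)),\qquad \tilde v(1-t,r)=v(r).
\]
We have $\tilde v(f_T(r),r)=v(r)$ for all $r$, so clause (ii), with $v'$ the identity, gives $v\circ e=v$. Hence $W=w(e(R))\in A$ a.s. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

The feature $f_U$ is separable and may be taken to have dimension at most $d_R$. We verify these two formal points at the end.

\paragraph{Existence.}
The inequality $\P(T=t\mid U)>0$ always holds a.s.\ on $\{T=t\}$, so by Lemma~\ref{lem:arm} it holds a.s. This is overlap. In particular, for almost every $u$, $Y(t,u)$ is one of the variables $Y(x)$ and is thus independent of $R$. Fix $B$ and put $m_t(u)=\P(Y(t,u)\in B)$. Since $R$ determines $T$ and $U$, and $Y=Y(T,U)$, substitution gives
\begin{equation}\label{eq:key}
\P(Y(t,U)\in B\mid R)=m_t(U),\qquad\text{and hence}\qquad \P(Y\in B\mid R)=m_T(U).
\end{equation}
The last expression depends on $R$ only through $(T,U)$, so $f_U$ is a deconfounder.

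\paragraph{Identification.}
Let $f$ be any deconfounder, and put $Q=f(R)$ and $\mu_t(q)=\P(Y\in B\mid T=t,Q=q)$. By Equations~\eqref{eq:ci} and~\eqref{eq:key},
\[
\mu_T(Q)=\P(Y\in B\mid R)=m_T(U).
\]
Thus $\mu_t(Q)=m_t(U)$ a.s.\ on $\{T=t\}$. By Lemma~\ref{lem:arm} with $W=(U,Q)$, the equality holds a.s. This is Equation~\eqref{eq:conditional}, and taking expectations gives Equation~\eqref{eq:main}.

\paragraph{The two formal points.}
Both are left implicit in the original proof. Clause (i) is the same statement for $f_U$ as for $g_U$. For clause (ii), suppose $f_U(r)=\tilde v(f_T(r),v'(r))$ for all $r$, and fix $r_0$. Let $\tilde g(t,x)$ equal $\tilde v(t,v'(r_0))$ if $x=d(r_0)$ and $g_U(x)$ otherwise. Then $\tilde g(g_T(x),x)=g_U(x)$ for all $x$, so Assumption~\ref{a:sep} gives $\tilde v(0,v'(r_0))=\tilde v(1,v'(r_0))$. Finally, if $U$ has more than $d_R$ coordinates, recode it as one real number by a Borel isomorphism. This changes neither its $\sigma$-field nor its separability. \qed

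\subsection{Proof of Proposition~\ref{prop:weaker}}\label{app:prop}

It suffices to verify the conclusion of Lemma~\ref{lem:arm} for $W=w(R)=(U,f(R))$. The existence and identification paragraphs above then apply, and overlap given $f(R)$ follows just as it does given $U$.

Suppose that $\P(W\notin A,\,T=t)=0$. Under (a), $e_t(R)$ lies in arm $t$ and a.s.\ avoids the $F$-null set $\{r:f_T(r)=t,\ w(r)\notin A\}$. Hence $W=w(e_t(R))\in A$ a.s. Under (b), we have $\E[\mathbf{1}\{W\notin A\}\,\P(T=t\mid W)]=0$, and the second factor is positive. Again $W\in A$ a.s. \qed

\end{document}
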